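# ONE POTENTIAL SUFFICES: A SHORT PROOF OF OPTIMAL POSTERIOR SAMPLING FOR PAIRWISE CLUSTER IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the identification of a partition from a fixed budget of noisy pairwise queries. Anonymous (2026) showed that the posterior error exponent of any sampling rule is almost surely at most a max–min information value, and that the algorithm PSPCI attains this value. We give a short, self-contained proof of both statements, with the algorithm and its tuning unchanged. The proof follows one potential: the product of a tempered marginal likelihood and a function of the Hedge weights. The payoffs of the two learners cancel in its one-step drift, so Markov's inequality controls its terminal value. No regret bound, posterior localization, or Beta tail estimate is needed. The argument covers every full-support product prior.

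## 1 INTRODUCTION

A learner who clusters items through noisy same-cluster queries must decide how to spread its budget over pairs. One way to judge the allocation is the rate at which the posterior probability of a wrong answer decays (Russo, 2020). Li et al. (2024) optimized this rate in linear bandits by letting a posterior sampler play against Hedge. Anonymous (2026) combined that scheme with the merge/split structure found by Teo et al. (2026) and proved that the resulting clustering algorithm, PSPCI, has the optimal exponent.

That proof bounds the regret of each learner separately. Because Bernoulli log losses are unbounded, it localizes the sampler to a compact set and introduces an auxiliary posterior there. Further concentration arguments convert log losses into divergences and sampled gains into expected gains. Two separate analyses of Beta integrals then connect allocations to posterior error.

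We avoid these steps by analyzing the learners together, using the product-potential method of Grigoriadis & Khachiyan (1995) and Koufogiannakis & Young (2014). The proof has two main components.

- **One Laplace estimate.** A single lemma evaluates both ordinary and tempered marginal likelihoods under any sampling rule. The lower bound is an immediate consequence.
- **One drift inequality.** The potential contracts in expectation at the optimal rate. Competitors with extreme response probabilities only help this contraction, so they need not be shown to be rare.

The only concentration result we import is the Azuma–Hoeffding inequality. In particular, we prove the merge/split reduction.

## 2 PROBLEM SETTING

Fix $N\ge2$ items. Let $\mathcal C$ be the set of their partitions, $\mathcal I$ the set of their pairs, and $K=|\mathcal I|$. Put $\mathcal P=(1/2,1)$, $\mathcal Q=(0,1/2)$, and $\Theta=\mathcal C\times\mathcal P\times\mathcal Q$. Under $\theta=(c,p,q)$, a pair $e$ has mean $\mu_e(\theta)=p$ if it lies within a cluster of $c$, and $\mu_e(\theta)=q$ otherwise. Write $f_\theta(e,1)=\mu_e(\theta)$ and $f_\theta(e,0)=1-\mu_e(\theta)$. The true instance $\theta^*=(c^*,p^*,q^*)$ is fixed, has means $\mu_e^*$, and governs all probabilities.

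In round $t\le T$, the learner chooses $I_t\in\mathcal I$ and receives a fresh response $Y_t\sim\mathrm{Bernoulli}(\mu^*_{I_t})$. The history $\mathcal H_t$ records the data and the learner's random draws through round $t$. By then, pair $e$ has received $N_t(e)$ queries and $S_t(e)$ positive responses. Set $\widehat\lambda_T(e)=N_T(e)/T$. Sampling rules may depend on $T$, and almost-sure statements hold under any coupling of the experiments for different budgets.

**Posterior error and information benchmark.** Let $\Pi_0$ be a product prior on $\Theta$, independent of $T$, whose three factors have full support. A prior on labeled clusterings reduces to this case by summing over labelings. The posterior is $\Pi_T(d\theta)\propto R_T(\theta)\Pi_0(d\theta)$, where

$$R_t(\theta)=\prod_{r\le t}\frac{f_\theta(I_r,Y_r)}{f_{\theta^*}(I_r,Y_r)}.$$

Let $d(x,y)$ be the Bernoulli KL divergence, $d_e(\theta)=d(\mu_e^*,\mu_e(\theta))$, and $\mathrm{Alt}=\{(c,p,q)\in\Theta:c\ne c^*\}$. For $\lambda$ in the simplex $\Delta(\mathcal I)$, define

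$$D(\theta;\lambda)=\sum_e\lambda_ed_e(\theta),\qquad J(\lambda)=\inf_{\theta\in\mathrm{Alt}}D(\theta;\lambda),\qquad \Gamma^*=\sup_\lambda J(\lambda).$$

## 3 ALGORITHM

We restate PSPCI (Anonymous, 2026, Algorithm 1). Let $\mathcal A(c)$ be the set of partitions reachable from $c$ by one merge of two clusters or one split of a cluster into two. Fix $\alpha\in(0,1/2)$ and $c_B>0$, and set

$$\eta=T^{-1/2},\qquad B=c_B\log(T+1).$$

Start from the uniform allocation $\lambda_1=u$. Round $t$ has four steps.

1. **Empirical reference.** Mark each pair whose empirical mean is at least $1/2$, giving unqueried pairs mean $1/2$. Let $\widehat\sigma_t$ be a partition whose within-cluster pairs are closest to the marked pairs in Hamming distance, with deterministic tie-breaking. Pool its within-cluster pairs and, separately, its between-cluster pairs. Estimate a pool with $n$ queries and $k$ positives by $(k+1)/(n+2)$. Clip the two estimates to $[\frac12+\frac1{4t},1-\frac1{4t}]$ and $[\frac1{4t},\frac12-\frac1{4t}]$, respectively. With $\widehat\sigma_t$, they form the instance $\theta_t^+$.

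2. **Min-learner.** Draw $\theta_t^-$ from the law $Q_t(d\theta)\propto R_{t-1}(\theta)^\eta\,\Pi_0(d\theta)$ on $\mathcal A(\widehat\sigma_t)\times\mathcal P\times\mathcal Q$.

3. **Query.** Independently of $\theta_t^-$ given $\mathcal H_{t-1}$, draw $I_t\sim\widetilde\lambda_t=(1-t^{-\alpha})\lambda_t+t^{-\alpha}u$ and observe $Y_t$.

4. **Max-learner.** Set $G_{t,e}=\min\{d(\mu_e(\theta_t^+),\mu_e(\theta_t^-)),B\}$ and $\lambda_{t+1,e}\propto\lambda_{t,e}\exp(\eta G_{t,e}/B)$.

The output is a partition sampled from $\Pi_T$, so its error probability given $\mathcal H_T$ is $\Pi_T(\mathrm{Alt})$. The original algorithm takes $\Pi_0$ uniform, in which case $Q_t$ is its mixture of truncated Beta laws.

## 4 THEORETICAL GUARANTEES

**Theorem 1 (Posterior error lower bound).** *For every $\theta^*\in\Theta$ and every adaptive sampling rule, almost surely,*

$$\limsup_{T\to\infty}-\frac1T\log\Pi_T(\mathrm{Alt})\le\Gamma^*.$$

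**Theorem 2 (Posterior error upper bound).** *For every $\theta^*\in\Theta$, $\alpha\in(0,1/2)$, and $c_B>0$, PSPCI satisfies, almost surely,*

$$\liminf_{T\to\infty}-\frac1T\log\Pi_T(\mathrm{Alt})\ge\Gamma^*.$$

These are Theorems 1 and 2 of Anonymous (2026), where the second is stated for the uniform prior. Together they show that the exponent of PSPCI converges to $\Gamma^*$ almost surely.

## 5 PROOF SKETCH OF THE POSTERIOR ERROR BOUNDS

We state four lemmas and explain how they combine. The appendices give the complete proofs.

**Lemma 1 (Marginal likelihood).** *Let $A=\mathcal S\times\mathcal P\times\mathcal Q$ with $\emptyset\ne\mathcal S\subseteq\mathcal C$, and let $\tau=\tau_T>0$ satisfy $\tau T\to\infty$. Under any sampling rule, almost surely,*

$$-\frac1{\tau T}\log\int_AR_T^\tau\,d\Pi_0=\inf_{\theta\in A}D(\theta;\widehat\lambda_T)+o(1).$$

Write $\Theta_{\rm nb}=\mathcal A(c^*)\times\mathcal P\times\mathcal Q\subseteq\mathrm{Alt}$ and $B_*=\max\{d(p^*,q^*),d(q^*,p^*)\}$.

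**Lemma 2 (Reduction to neighbors).** *For each $\theta\in\mathrm{Alt}$, some $\theta'\in\Theta_{\rm nb}$ satisfies $d_e(\theta')\le\min\{d_e(\theta),B_*\}$ for all $e$.*

The remaining lemmas concern PSPCI. Put $s=\lceil T/B^2\rceil$. Call round $t$ *accurate* if $\widehat\sigma_t=c^*$ and $\max_e|\mu_e(\theta_t^+)-\mu_e^*|\le B^{-2}$. This event belongs to $\mathcal H_{t-1}$.

**Lemma 3 (Recovery).** *Almost surely, for all large $T$, every round $t\in(s,T]$ is accurate.*

Fix a comparison allocation $w\in\Delta(\mathcal I)$. The potential is $Z_tV_t$, where

$$Z_t=\int_{\Theta_{\rm nb}}R_t^\eta\,d\Pi_0,\qquad V_t=\prod_e\lambda_{t+1,e}^{-Bw_e}\ge1.$$

**Lemma 4 (Drift).** *There is a constant $C$ such that, for all large $T$ and all $t\in(s,T]$, on the event that round $t$ is accurate,*

$$\mathbb E[Z_tV_t\mid\mathcal H_{t-1}]\le e^{-\eta(J(w)-C/B)}Z_{t-1}V_{t-1}.$$

*Proof sketch of the theorems.* Lemma 1 with $\tau=1$ identifies the posterior error exponent as $J(\widehat\lambda_T)+o(1)$, which gives Theorem 1. Lemmas 3 and 4 and Markov's inequality give $-T^{-1/2}\log Z_T\ge J(w)-o(1)$. By Lemma 2 and Lemma 1 with $\tau=\eta$, the left side is also $J(\widehat\lambda_T)+o(1)$. Optimizing over $w$ gives Theorem 2.

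## 6 COMPARISON TO RELATED WORKS

The theorems and the algorithm are due to Anonymous (2026), whose proof is the only earlier one we know. Lemma 4 takes over the role of that paper's regret and sampling lemmas (Lemmas 1.2 and 1.3) and its posterior localization. Lemma 1 replaces both of its marginal-likelihood analyses (Lemmas 1.4 and 2). Our recovery lemma is its forced-exploration argument with a coarser cutoff. We also reuse three of its elementary devices: shrinking means toward $1/2$, projecting parameters onto $[q^*,p^*]$, and writing KL divergence through cross-entropy. The merge/split reduction is due to Teo et al. (2026). Lemma 2 states it coordinatewise so that it also handles clipping.

Laplace estimates under adaptive sampling appear in Russo (2020). Optimal posterior exponents for related algorithms were obtained by Li et al. (2024), Kone et al. (2024), and Kone & Jamieson (2026). The first and last of these also prove a separate regret bound for the posterior sampler.

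The cancellation in Lemma 4 comes from randomized fictitious play (Grigoriadis & Khachiyan, 1995). Koufogiannakis & Young (2014, Lemma 1) express it through the product of two players' total weights. Elbassioni et al. (2013) extend it to integrals over convex sets and use a scaling argument to pass from integrals to suprema. These works treat known, bounded payoffs. Our contribution is to carry the method over to unknown, unbounded divergences, with a tempered marginal likelihood as one factor.

The remaining tools are classical. Up to an additive constant, $B^{-1}\log V_t$ is the relative-entropy potential of Freund & Schapire (1999). Taking expectations of fractional likelihood ratios follows Walker & Hjort (2001), and one-sided truncation of log-likelihood ratios appears in Wong & Shen (1995). The shrunken boxes in Lemma 1 follow the universal-portfolio argument of Blum & Kalai (1999).

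## 7 CONCLUSIONS AND FUTURE WORK

The optimality of PSPCI follows from a one-step inequality for a product potential and a Laplace estimate used at two temperatures. We obtain both theorems in full, but do not track the explicit finite-budget remainders found in the original intermediate lemmas. It would be useful to extend the potential to time-varying learning rates and to unbounded observations.

## A PROOF OF THE POSTERIOR ERROR LOWER BOUND

The Azuma–Hoeffding inequality (Azuma, 1967) states that a martingale with $M_0=0$ and increments in $[-1,1]$ satisfies $\mathbb P(|M_t|\ge x)\le2e^{-x^2/(2t)}$ for $x>0$. Suppose one such martingale is given for each budget. Since $\sum_T2Te^{-(\log T)^2/2}<\infty$, a union bound and Borel–Cantelli give

$$\max_{t\le T}|M_t|\le\sqrt T\log T\quad\text{for all large }T,\text{ almost surely.}\tag{1}$$

We apply this to $S_t(e)-\mu_e^*N_t(e)$ and, for PSPCI, to $N_t(e)-\sum_{r\le t}\widetilde\lambda_{r,e}$.

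### A.1 Marginal likelihood (Lemma 1)

*Proof.* Fix $\delta\in(0,1)$ and put $\varepsilon=-\log(1-\delta)$. To each $\theta=(c,p,q)\in A$, attach the box

$$U(\theta)=\Big\{\big(c,\ (1-\delta)p+\delta a,\ (1-\delta)q+\delta b\big):\ \tfrac14<b<\tfrac12<a<\tfrac34\Big\}\subseteq A.$$

Each side is an open interval of length $\delta/4$, so it contains one of the finitely many intervals $(i\delta/8,(i+1)\delta/8)$, $i\in\mathbb Z$, that lie in $\mathcal P$ or $\mathcal Q$. Full support therefore gives $\Pi_0(U(\theta))\ge m_\delta>0$, with $m_\delta$ independent of $\theta$.

For $\theta'\in U(\theta)$, we have $f_{\theta'}\ge(1-\delta)f_\theta+\delta/4$. In particular $f_{\theta'}\ge e^{-\varepsilon}f_\theta$, so

$$R_T(\theta)\le e^{\varepsilon T}R_T(\theta'),\qquad D(\theta';\widehat\lambda_T)\le D(\theta;\widehat\lambda_T)+\varepsilon.\tag{2}$$

Expanding the likelihood ratio gives

$$\frac{\log R_T(\theta')}T+D(\theta';\widehat\lambda_T)=\sum_e\frac{S_T(e)-\mu_e^*N_T(e)}T\log\frac{\mu_e(\theta')(1-\mu_e^*)}{\mu_e^*(1-\mu_e(\theta'))}=o(1).\tag{3}$$

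The last step holds uniformly over all the boxes, by (1) and $f_{\theta'}\ge\delta/4$.

Let $j_T=\inf_AD(\cdot\,;\widehat\lambda_T)$. By (2) and (3), every $\theta\in A$ has $R_T(\theta)\le e^{-T(j_T-\varepsilon-o(1))}$. Conversely, choose $\theta\in A$ with $D(\theta;\widehat\lambda_T)\le j_T+\varepsilon$. The same two displays give $R_T\ge e^{-T(j_T+2\varepsilon+o(1))}$ throughout $U(\theta)$. Hence

$$m_\delta\,e^{-\tau T(j_T+2\varepsilon+o(1))}\le\int_AR_T^\tau\,d\Pi_0\le e^{-\tau T(j_T-\varepsilon-o(1))}.$$

Take logarithms, divide by $\tau T$, let $T\to\infty$, and then let $\delta\downarrow0$. □

### A.2 Proof of Theorem 1

*Proof.* Apply Lemma 1 with $\tau=1$ to $A=\mathrm{Alt}$ and to $A=\Theta$. The infimum over $\Theta$ is zero, attained at $\theta^*$. Subtracting gives, almost surely,

$$-\frac1T\log\Pi_T(\mathrm{Alt})=J(\widehat\lambda_T)+o(1).\tag{4}$$

The theorem follows from $J(\widehat\lambda_T)\le\Gamma^*$. □

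## B PROOF OF THE POSTERIOR ERROR UPPER BOUND

### B.1 Reduction to neighbors (Lemma 2)

*Proof.* Let $\theta=(c,p,q)$ with $c\ne c^*$. Suppose a cluster $F$ of $c^*$ meets a cluster $F'$ of $c$ without being contained in it. Then form $c'$ from $c^*$ by splitting $F$ into $F\cap F'$ and $F\setminus F'$. If there is no such $F$, then $c$ strictly coarsens $c^*$, and we form $c'$ by merging two clusters of $c^*$ that lie in one cluster of $c$. Either way, $c'\in\mathcal A(c^*)$, and on every pair $c'$ agrees with $c$ or with $c^*$.

Let $p'=\min\{p,p^*\}$ and $q'=\max\{q,q^*\}$ be the projections of $p$ and $q$ onto $[q^*,p^*]$, and set $\theta'=(c',p',q')\in\Theta_{\rm nb}$. If $c'$ agrees with $c$ on $e$, then $\mu_e(\theta')$ is the projection of $\mu_e(\theta)$ onto an interval containing $\mu_e^*$. Otherwise, $(\mu_e(\theta),\mu_e(\theta'),\mu_e^*)$ is $(q,p',p^*)$ or $(p,q',q^*)$.

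In all cases, $\mu_e(\theta')$ lies between $\mu_e(\theta)$ and $\mu_e^*$, and it lies in $[q^*,p^*]$. Since $d(x,y)$ increases as $y$ moves away from $x$, these two facts give $d_e(\theta')\le d_e(\theta)$ and $d_e(\theta')\le B_*$. □

### B.2 Recovery (Lemma 3)

*Proof.* Exploration ensures $\widetilde\lambda_{r,e}\ge T^{-\alpha}/K$. By (1), almost surely, for all large $T$, all $e$, and all $t\in[s,T]$,

$$N_t(e)\ge\frac{T^{1-\alpha}}{KB^2}-\sqrt T\log T\ge B^3\sqrt T\log T,$$

because $\alpha<1/2$ and $B$ is logarithmic in $T$. A second use of (1) gives $|S_t(e)/N_t(e)-\mu_e^*|\le B^{-3}$. For large $T$, every pair is therefore marked correctly, and $\widehat\sigma_{t+1}=c^*$.

The mean $k/n$ of each nonempty pool is an average of its pairs' empirical means, so it is within $B^{-3}$ of the true parameter. Replacing it by $(k+1)/(n+2)$ moves it by at most $1/n\le B^{-3}$. Clipping does not increase the error, since the clipping interval contains the true parameter for large $T$. The total error is at most $2B^{-3}\le B^{-2}$. □

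### B.3 Drift of the potential (Lemma 4)

*Proof.* Fix a history for which round $t>s$ is accurate, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal H_{t-1}]$. Then $Q_t(d\theta)=R_{t-1}(\theta)^\eta\,\Pi_0(d\theta)/Z_{t-1}$ on $\Theta_{\rm nb}$. Define

$$h_e(\theta)=\min\{d_e(\theta),B\},\qquad v=\int\langle\lambda_t,h(\theta)\rangle\,Q_t(d\theta)\in[0,B].$$

Throughout, $T$ is large. All implied constants and thresholds depend only on $\theta^*$, $\alpha$, and $c_B$. We use $\eta B^4+s^{-\alpha}B=O(1/B)$ and

$$1+z\le e^z\le1+z+z^2\qquad(|z|\le1).\tag{5}$$

**1. The min-learner.** Fix $e$ and $\theta$. Let $Y\sim\mathrm{Bernoulli}(\mu_e^*)$, and put

$$X=\log\frac{f_{\theta^*}(e,Y)}{f_\theta(e,Y)},\qquad X'=\min\{X,B^2\}.$$

Both outcomes of $Y$ have probability at least $m=\min\{q^*,1-p^*\}$. Thus $X\ge\log m$ and $|X'|\le B^2$. If truncation affects neither outcome, then $\mathbb EX'=d_e(\theta)$. Otherwise, $\mathbb EX'\ge mB^2+\log m\ge B$. In both cases $\mathbb EX'\ge h_e(\theta)$, so (5) gives

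$$\mathbb Ee^{-\eta X}\le\mathbb Ee^{-\eta X'}\le1-\eta h_e(\theta)+\eta^2B^4.$$

Now

$$\frac{Z_t}{Z_{t-1}}=\int\Big(\frac{f_\theta(I_t,Y_t)}{f_{\theta^*}(I_t,Y_t)}\Big)^{\eta}Q_t(d\theta).$$

Average the preceding bound over $e\sim\widetilde\lambda_t$ and $\theta\sim Q_t$. Since $\widetilde\lambda_t\ge(1-s^{-\alpha})\lambda_t$, we obtain

$$\mathbb E_t[Z_t/Z_{t-1}]\le1-\eta v+O(\eta/B).\tag{6}$$

**2. The reference error.** Let $H\le\log2$ be the binary entropy. For $x,y\in(0,1)$,

$$1+d(x,y)=(1-H(x))+x\log\frac1y+(1-x)\log\frac1{1-y}.$$

Moving $x$ from $\mu_e^*$ by at most $B^{-2}$ multiplies each of these three positive terms by $1+O(B^{-2})$, uniformly in $y$. The same is then true of their sum, and of the minimum of that sum and $1+B$. Thus $1+G_{t,e}=(1+O(B^{-2}))(1+h_e(\theta_t^-))$, which gives

$$G_{t,e}=h_e(\theta_t^-)+O(1/B).\tag{7}$$

**3. The max-learner.** Since $\theta_t^-\in\mathrm{Alt}$ and $B\ge B_*$, Lemma 2 provides $\theta'\in\mathrm{Alt}$ with $\langle w,h(\theta_t^-)\rangle\ge D(\theta';w)\ge J(w)$. The Hedge update, (5), and (7) give

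$$\begin{aligned}
\log\frac{V_t}{V_{t-1}}&=B\log\sum_e\lambda_{t,e}\exp(\eta G_{t,e}/B)-\eta\langle w,G_t\rangle\\
&\le\eta\langle\lambda_t-w,G_t\rangle+\eta^2B\\
&\le\eta\langle\lambda_t,h(\theta_t^-)\rangle-\eta J(w)+O(\eta/B).
\end{aligned}$$

The last line is $O(\eta B)$ in absolute value, so its square is $O(\eta/B)$. Exponentiating with (5) and averaging over $\theta_t^-\sim Q_t$ yields

$$\mathbb E_t[V_t/V_{t-1}]\le1+\eta v-\eta J(w)+O(\eta/B).\tag{8}$$

**4. Cancellation.** Given $\mathcal H_{t-1}$, the ratio $Z_t/Z_{t-1}$ depends only on $(I_t,Y_t)$, and $V_t/V_{t-1}$ depends only on $\theta_t^-$. The two ratios are therefore conditionally independent. Multiply (6) and (8), using $1+z\le e^z$. The terms $\mp\eta v$ cancel, leaving $\exp\{-\eta J(w)+O(\eta/B)\}$. □

### B.4 Proof of Theorem 2

*Proof.* Fix $\varepsilon>0$ and choose $w$ with $J(w)\ge\Gamma^*-\varepsilon$. For $s\le t\le T$, let $\mathcal E_t$ be the event that all rounds in $(s,t]$ are accurate. For $t>s$, we have $\mathcal E_t\in\mathcal H_{t-1}$ and $\mathcal E_t\subseteq\mathcal E_{t-1}$. Lemma 4 therefore gives

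$$\mathbb E[Z_tV_t\mathbf 1_{\mathcal E_t}]\le e^{-\eta(J(w)-C/B)}\,\mathbb E[Z_{t-1}V_{t-1}\mathbf 1_{\mathcal E_{t-1}}].$$

To start the recursion, note that $\mathbb ER_s(\theta)=1$, so Jensen's inequality gives $\mathbb EZ_s\le1$. Each Hedge update satisfies $\lambda_{t+1,e}\ge e^{-\eta}\lambda_{t,e}$, so $V_s\le(Ke^{\eta s})^B=e^{o(\sqrt T)}$. Iterating, and using $V_T\ge1$ and $\eta(T-s)\sim\sqrt T$, we find

$$\mathbb E[Z_T\mathbf 1_{\mathcal E_T}]\le e^{-\sqrt T(\Gamma^*-\varepsilon-o(1))}.$$

By Markov's inequality,

$$\mathbb P\Big(\mathcal E_T\cap\big\{Z_T>e^{-\sqrt T(\Gamma^*-2\varepsilon)}\big\}\Big)\le e^{-\sqrt T(\varepsilon-o(1))},$$

which is summable in $T$. Borel–Cantelli and Lemma 3 show that, almost surely, $-T^{-1/2}\log Z_T\ge\Gamma^*-2\varepsilon$ for all large $T$.

Finally, apply in turn Lemma 1 with $\tau=\eta$, Lemma 2, and (4). Almost surely,

$$-\frac{\log Z_T}{\sqrt T}=\inf_{\theta\in\Theta_{\rm nb}}D(\theta;\widehat\lambda_T)+o(1)=J(\widehat\lambda_T)+o(1)=-\frac1T\log\Pi_T(\mathrm{Alt})+o(1).$$

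Letting $\varepsilon\downarrow0$ along a sequence proves the theorem. □
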